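# How Close to Optimal Is $1/N$ in a One-Factor Market, and How Much Data Does It Take to Do Better?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Zhou (2022) prove that the Sharpe ratio of the $1/N$ rule tends to the maximum in a one-factor market with diversifiable risks. We find, with its exact asymptotic constant, the smallest worst-case expected Sharpe ratio loss that any rule can have in such markets. Returns are iid normal, and an unobserved factor prices all $N$ assets. Betas have bounded dispersion, the normalized residual eigenvalues are at most $d=o(N)$, and the sample size $T\ge3$ is arbitrary. First, we give one formula for this minimax loss, valid whether $T$ is fixed or grows at any speed. Second, we show that $1/N$ has the minimax rate if and only if $T=O(N^2/d)$, and we characterize when it also has the minimax constant. Third, we attain the minimax loss with an explicit rule that uses no model parameters.

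JEL Classification: C13, C44, G11

Keywords: naïve diversification; estimation risk; Sharpe ratio; factor model; minimax.

## 1. Introduction

An investor who follows Markowitz (1952) must estimate means and covariances, and the errors can cost more than the optimization gains. DeMiguel, Garlappi and Uppal (2009) find, in a calibrated one-factor market, that sample-based rules need thousands of months of data to overtake equal weighting. Tu and Zhou (2011), Kirby and Ostdiek (2012), Ao, Li and Zheng (2019), and Lassance, Vanderveken and Vrins (2024) are among the studies that respond with better rules.

Yuan and Zhou (2022) offer an explanation. Their Proposition 3 states that, if one factor prices all assets and residual risk is diversifiable, the Sharpe ratio of $1/N$ is within $O(N^{-1/2})$ of the maximum. That result compares $1/N$ with an investor who knows the parameters. It leaves open how much of the remaining gap an investor with $T$ observations can close.

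This paper answers that question in the worst-case sense. We assume normal returns, an unobserved factor, bounded beta dispersion, and normalized residual eigenvalues of at most $d=o(N)$. There are three contributions.

The first is the exact asymptotic minimax loss over all rules, for any sequence of sample sizes $T\ge3$. It is governed by a sum of three terms, which measure the value of diversifying, of learning betas, and of learning expected returns.

The second is a sharp form of the optimality of $1/N$. Its worst-case loss is of order $d/N$, and no rule improves on that order while $T=O(N^2/d)$. Beyond this range the order can be improved. When $T=o(N^2/d)$, the loss of $1/N$ is asymptotically at most $1+v^2$ times the minimax loss, where $v$ is the lower bound on the coefficient of variation of the betas.

The third is a rule that attains the minimax loss. It tilts $1/N$ toward shrunken betas and, in long samples, mixes the result with the plug-in portfolio. For fixed $d$ and $v>0$, three observations are enough to lower the worst-case loss of $1/N$ by a fixed proportion as $N$ grows.

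Several earlier results are related. Yan and Zhang (2017) also connect the efficiency of $1/N$ to the absence of mispricing. Pflug, Pichler and Wozabal (2012) derive $1/N$ from extreme ambiguity, and Feng, Huang, Wang and Zhang (2026) from a condition on the covariance structure. Pav (2014) bounds the expected Sharpe ratio of estimated portfolios under conditions on the rule that exclude $1/N$. Da, Nagel and Xiu (2024) find the best feasible Sharpe ratio when alphas must be learned. To our knowledge, the minimax loss in the one-factor model without alphas has not been determined.

The ingredients of our rule are borrowed. Beta shrinkage is due to Vasicek (1973), in the spirit of James and Stein (1961). Goldberg, Papanicolaou and Shkolnik (2022) study such a correction for minimum variance portfolios with $T$ fixed and $N$ large. Weights built from factor loadings appear in MacKinlay and Pástor (2000) and Kirby and Ostdiek (2012). The mixing step follows Tu and Zhou (2011) and Yuan and Zhou (2022). What we add is the lower bound for all rules and the proof that this combination meets it.

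The results have limits. They concern losses that vanish as $N$ grows, and they do not say that one rule wins in every market. The lower bound need not hold for an investor who observes the factor or knows that the residuals are uncorrelated. We do not determine the minimax loss with several priced factors or with pricing errors.

Section 2 gives the minimax loss, Section 3 compares $1/N$ with it, and Section 4 constructs the rule. Section 5 concludes. Proofs are in the appendix.

## 2. Limits of estimated rules

The investor observes $T$ iid vectors of excess returns on $N$ assets,

$$R_t=\beta f_t+\varepsilon_t,\qquad f_t\sim N(s,1),\qquad \varepsilon_t\sim N(0,\Psi). \tag{1}$$

The factor $f_t$ is unobserved and independent of $\varepsilon_t$. The mean is $\mu=s\beta$, and the covariance matrix $\Sigma=\beta\beta^\top+\Psi$ is assumed nonsingular. A portfolio $w\ne0$ has Sharpe ratio

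$$SR(w)=\frac{s\,w^\top\beta}{\sqrt{(w^\top\beta)^2+w^\top\Psi w}}, \tag{2}$$

and we set $SR(0)=0$. The maximum is $SR=\sqrt{\mu^\top\Sigma^{-1}\mu}$. By (2), $SR\le s$, with equality when some portfolio replicates the factor.

Write $|\cdot|$ for the Euclidean norm, $\bar\beta$ for the average beta, and $u=|\beta-\bar\beta1_N|/(\sqrt N\,\bar\beta)$ for the dispersion of the betas. For $0\le k<1$, let $\mathcal C_k$ be the set of markets (1) with

$$\bar\beta>0,\qquad v\le u\le V,\qquad k^2d\,\bar\beta^2I_N\preceq\Psi\preceq d\,\bar\beta^2I_N . \tag{3}$$

The main case is $k=0$, where only the largest residual eigenvalue is restricted, as in Chamberlain and Rothschild (1983).

Throughout, $s>0$, $0\le v<V<\infty$ and $k$ are fixed, and $N\to\infty$. The numbers $d$ and $T$ may depend on $N$ in any way, subject to

$$\inf_N d>0,\qquad d/N\to0,\qquad T\ge3 . \tag{4}$$

For two sequences, $a\sim b$ means $a/b\to1$.

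Once scaled so that $\bar\beta=1$, these markets satisfy the assumptions of Proposition 3 in Yuan and Zhou (2022). Indeed, the residual covariance matrix relative to the tangency portfolio is $\Sigma-\mu\mu^\top/SR^2\preceq\Psi$. Our eigenvalue bound is stronger than their condition (20). With bounded variances, it still covers their examples of short-range dependence, summable covariances, and clusters of size $o(N)$.

A rule $\hat w$ is any measurable, possibly randomized, function of the sample. It may depend on $s,v,V,k$ and $d$. Its worst-case loss and the minimax loss are

$$L_k(\hat w)=\sup_{\mathcal C_k}E\big[SR-SR(\hat w)\big],\qquad L_k^*=\inf_{\hat w}L_k(\hat w).$$

Finally, let

$$\rho=\frac{v^2F}{v^2F+d},\qquad F=\sum_{t=1}^Tf_t^2 .$$

Here $F$ is chi-squared with $T$ degrees of freedom and noncentrality $Ts^2$. Our main result is the following.

**Proposition 1:** Under (4),

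$$L_0^*\sim\frac s2\,E\left[\left(\frac Nd+\frac Nd\,v^2\rho+\frac{s^2}{1+s^2}\,\frac TN\right)^{-1}\right]. \tag{5}$$

The first term in the sum is what diversification delivers without data. The second comes from learning which assets have high betas, and $\rho$ is the reliability of the estimated betas. This term stops growing once $T$ is large relative to $d$. The third comes from learning expected returns, and it is negligible until $T$ is of order $N^2/d$. Two special cases follow at once.

**Corollary 1:** Assume (4). If $T/d\to\infty$ and $Td/N^2\to0$, then $L_0^*\sim sd/\{2N(1+v^2)\}$. If $Td/N^2\to\infty$, then $L_0^*\sim(1+s^2)N/(2sT)$.

Over the long range $d\ll T\ll N^2/d$, then, more data leave the leading term of the loss unchanged. The reason is that $\Sigma$ does not quite identify $\beta$. Weak residual correlations can absorb a small change in $\beta$, and that change moves the tangency portfolio. It can point in any of $N-1$ directions, and only average returns reveal it.

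One might suspect that this plateau is caused by nearly singular residual covariance matrices. The next result shows that it persists when the condition number of $\Psi$ is at most $1/k^2$.

**Proposition 2:** Assume (4), $0<k<1$ and $T/d\to\infty$. Then

$$L_k^*\sim\frac s2\left(\frac{N(1+v^2)}{(1-k)^2d}+\frac{s^2}{1+s^2}\,\frac TN\right)^{-1}. \tag{6}$$

Good conditioning changes the constant, but the critical sample size remains of order $N^2/d$.

## 3. Minimax optimality of $1/N$

By (2), the portfolio $w_{1/N}=1_N/N$ has Sharpe ratio

$$SR_{1/N}=s\left(1+\frac{1_N^\top\Psi1_N}{N^2\bar\beta^2}\right)^{-1/2}. \tag{7}$$

To compare it with the best feasible rule, define

$$T_0=\frac{1+s^2}{s^2}\,\frac{N^2}{d}.$$

**Proposition 3:** Under (4), $L_0(w_{1/N})=s-s(1+d/N)^{-1/2}$, and

$$\frac{L_0^*}{L_0(w_{1/N})}\sim E\left[\frac1{1+v^2\rho+T/T_0}\right]. \tag{8}$$

Moreover:

(a) For each $0\le k<1$, $L_k(w_{1/N})=O(L_k^*)$ if and only if $T=O(T_0)$.

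(b) If $T=o(T_0)$, then $\limsup L_0(w_{1/N})/L_0^*\le1+v^2$.

(c) $L_0(w_{1/N})\sim L_0^*$ if and only if $T=o(T_0)$ and, in addition, either $v=0$ or $T=o(d)$.

The first statement replaces the remainder $O(N^{-1/2})$ of Yuan and Zhou (2022) by the exact worst-case order $d/N$. This is $1/N$ for bounded $d$, and it exceeds $N^{-1/2}$ when $d$ grows faster than $\sqrt N$. That statement is elementary. The substance of the proposition is the comparison with every other rule.

As an illustration, take monthly data with $N=50$, $d=2$, $v=0.3$, and an annual factor Sharpe ratio of $0.5$, so that $s^2=1/48$. Then $T_0=61{,}250$ months. The right side of (8) is about $0.93$ at $T=120$ and $0.84$ at $T=6{,}000$. It reaches one half only near $T=56{,}000$. These are values of the asymptotic formula, not simulations. They suggest that very long estimation windows, such as those found by DeMiguel, Garlappi and Uppal (2009), are hard to avoid without further knowledge of the residuals.

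## 4. Beating the $1/N$ in the worst case

We now construct a rule that attains (5) and (6). It depends only on the observed returns. Short and long samples are treated separately.

### 4.1. Case 1: $3\le T<5N$

Let $B_t=1_N^\top R_t/N$ and $S=\sum_tB_t^2$. Regress the asset returns on $B_t$ without an intercept, and estimate the average sampling variance of the slopes:

$$\hat\beta=\frac1S\sum_tB_tR_t,\qquad \hat q=\frac{\sum_t|R_t-\hat\beta B_t|^2}{N(T-1)S}.$$

The tilted portfolio is

$$\tilde w=\frac1N\Big(1_N+\hat\rho\,(\hat\beta-1_N)\Big),\qquad \hat\rho=\left(1-\frac{N\hat q}{|\hat\beta-1_N|^2}\right)_+ . \tag{9}$$

Its weights sum to one, and no matrix is inverted.

**Proposition 4:** Under (4),

$$L_0(\tilde w)\le\sup_{\mathcal C_0}E\big[s-SR(\tilde w)\big]\le(1+o(1))\,\frac{sd}{2N}\,E\left[\frac1{1+v^2\rho}\right]. \tag{10}$$

If also $T/d\to\infty$, then for $0\le k<1$,

$$L_k(\tilde w)\le(1+o(1))\,\frac{s(1-k)^2d}{2N(1+v^2)}. \tag{11}$$

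Thus $\tilde w$ attains the values in Propositions 1 and 2 whenever $T=o(T_0)$, and in particular when $T<5N$. Combining (7) and (10) also gives a comparison within a single market.

**Corollary 2:** Let $v>0$, let $d$ be fixed, and let $T\ge3$. Consider markets in $\mathcal C_0$ with $1_N^\top\Psi1_N=Nd\bar\beta^2$, such as those with $\Psi=d\bar\beta^2I_N$. Then

$$E[SR(\tilde w)]-SR_{1/N}\ge(1+o(1))\,\frac{sd}{2N}\,E\left[\frac{v^2\rho}{1+v^2\rho}\right],$$

and the right side is positive for large $N$.

For $N>T$, Proposition 8 of Yuan and Zhou (2022) improves on $1/N$ when some estimated alphas are extreme. The gain in Corollary 2 is small, but it arises in markets where the factor prices every asset exactly.

### 4.2. Case 2: $T\ge5N$

Compute $\tilde w$ from the first $N$ observations only. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix of the other $M=T-N$ observations, with divisor $M$. The statistic of Gibbons, Ross and Shanken (1989) for the efficiency of $\tilde w$ is

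$$J=\frac{M-N}{N-1}\cdot\frac{\hat\mu^\top\hat\Sigma^{-1}\hat\mu-\hat s_0^2}{1+\hat s_0^2},\qquad \hat s_0^2=\frac{(\tilde w^\top\hat\mu)^2}{\tilde w^\top\hat\Sigma\tilde w}.$$

We move toward the plug-in portfolio only when $J$ is clearly above one:

$$\hat w_c=(1-\lambda)\,\frac{\tilde w^\top\hat\mu}{\tilde w^\top\hat\Sigma\tilde w}\,\tilde w+\lambda\,\hat\Sigma^{-1}\hat\mu,\qquad \lambda=\left(1-\frac{1+N^{-1/4}}J\right)_+ . \tag{12}$$

**Proposition 5:** Assume (4) and $T\ge5N$. For $0\le k<1$,

$$L_k(\hat w_c)\le(1+o(1))\,\frac s2\left(\frac{N(1+v^2)}{(1-k)^2d}+\frac{s^2}{1+s^2}\,\frac TN\right)^{-1}. \tag{13}$$

Bound (13) includes the cost of estimating the combination coefficient. The margin $N^{-1/4}$ keeps chance fluctuations of $J$ from creating positions that would cost as much as the small loss they are meant to remove.

## 5. Conclusion

For normal one-factor markets satisfying (3) and (4), we have measured $1/N$ against all feasible rules. Its worst-case Sharpe ratio loss has the best possible order exactly when $T=O(N^2/d)$. Well below that sample size, a tilt toward shrunken betas captures all of the improvement available in the main class $\mathcal C_0$. For longer samples, mixing the tilted portfolio with the plug-in portfolio attains the minimax constant. It remains to find the corresponding formulas with several priced factors, with pricing errors, and for $k>0$ when $T=O(d)$.

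## A Proofs

We write $\|\cdot\|$ for the operator norm and put $n=N-1$. The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters. Upper bounds are proved along an arbitrary sequence of markets in the class, which gives uniformity. The following standard facts are used.

**(F1)** If $Y\sim N(m,\Gamma)$, then $|Y|$ is within $(1+t)\|\Gamma\|^{1/2}$ of $(|m|^2+\operatorname{tr}\Gamma)^{1/2}$ with probability at least $1-2e^{-t^2/2}$. This follows from Gaussian concentration and the Poincaré inequality (Boucheron, Lugosi and Massart, 2013).

**(F2)** For $m\ge n$, all singular values of an $m\times n$ standard normal matrix are within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** A noncentral chi-squared variable is stochastically larger than the central one. Chernoff's bound gives $P(\chi^2_m\le mz)\le(ez)^{m/2}$.

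**(F4)** Let $W$ be an $n\times n$ standard Wishart matrix with $m\ge n$ degrees of freedom, independent of $a\neq0$. Then $|a|^2/(a^\top W^{-1}a)$ is $\chi^2_{m-n+1}$ (Muirhead, 1982, Theorem 3.2.12).

For the lower bounds we follow Pinsker (1980) in using priors that concentrate just inside the class. Suppose a random market lies in $\mathcal C_k$ with probability tending to one. Suppose also that the loss is at least $r_N(Y_N-o_p(1))$, where $r_N>0$ is nonrandom and $Y_N\ge0$ is uniformly bounded. Since the loss is nonnegative, averaging over the prior gives

$$L_k(\hat w)\ge r_N\big(E[Y_N]-o(1)\big). \tag{A.1}$$

The upper bounds in Propositions 1 and 2 follow from Propositions 4 and 5, which are proved independently. When $T<5N$, the term in $T/N$ is $o(N/d)$. When $T\ge5N$, $v^2\rho\to v^2$ in probability. So only the lower bounds are needed in the first two proofs.

**Proof of Proposition 1:** By passing to subsequences, we may assume that $T>N/2$ for all $N$ or that $T\le N/2$ for all $N$.

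In the first case $T/d\to\infty$, so $v^2\rho\to v^2$ in probability. Since $L_0^*\ge L_k^*$, the bound follows from the lower bound in Proposition 2, proved next, on letting $k\downarrow0$.

Now let $T\le N/2$. Fix $u_1\in(v,V)$ and $\epsilon\in(0,1)$, and put $d_1=(1-\epsilon)d$. Draw $y$ uniformly from the unit sphere of $\mathbb R^N$ and, independently, $\xi\sim N(0,I_N)$. Set

$$\Pi=I_N-yy^\top,\qquad \beta=1_N+u_1\Pi\xi,\qquad \Psi=d_1\Pi .$$

Almost surely $y^\top\beta=y^\top1_N\ne0$. Hence $\Sigma$ is nonsingular, a multiple of $y$ replicates the factor, and $SR=s$. Also $\bar\beta\to1$ and $u\to u_1$ in probability, so the market lies in $\mathcal C_0$ with probability tending to one.

With $f=(f_1,\dots,f_T)^\top$, the $T\times N$ matrix of returns can be written as

$$f1_N^\top+X\Pi,\qquad X=u_1f\xi^\top+\sqrt{d_1}\,G,$$

where $G$ is an independent standard normal matrix. The zero portfolio loses $s$, so we may assume $|\hat w|=1$. We condition on any randomization.

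We first bound the residual risk of $\hat w$. Write $X\Pi=AU^\top$, where $A=(X\Pi X^\top)^{1/2}$ and $U$ has $T$ orthonormal columns. Given $f$, the columns of $X$ are iid centered normal vectors. Therefore, given $(f,y)$, the frame $U$ is uniform in $y^\perp$ and independent of $A$, and the law of $A$ does not depend on $y$.

It follows that $(U,y)$ is a uniform $(T+1)$-frame independent of $(f,A)$. Given $(f,A,U)$, which determine the data, $y$ is thus uniform on the unit sphere of a subspace of dimension $N-T$. So $E[(\hat w^\top y)^2]\le1/(N-T)$, and

$$\hat w^\top\Psi\hat w=d_1(1-o_p(1)). \tag{A.2}$$

We next bound the factor exposure. Let $\rho_1=u_1^2F/(u_1^2F+d_1)$ and $\hat\xi=u_1X^\top f/(u_1^2F+d_1)$. Given $(f,X,y)$, which also determine the data, $\xi$ is $N(\hat\xi,(1-\rho_1)I_N)$. Given $(f,y)$, $\hat\xi$ is $N(0,\rho_1I_N)$. Hence

$$|\hat w^\top\beta|\le|1_N+u_1\Pi\hat\xi|+O_p(1)=\sqrt{N\big(1+u_1^2\rho_1+o_p(1)\big)}. \tag{A.3}$$

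By (2), (A.2), (A.3) and $d/N\to0$,

$$SR-SR(\hat w)\ge\frac{sd_1}{2N}\left(\frac1{1+u_1^2\rho_1}-o_p(1)\right).$$

Apply (A.1), and then let $u_1\downarrow v$ and $\epsilon\downarrow0$. In this limit $u_1^2\rho_1\to v^2\rho$ uniformly in $F/d$. The reason is that $u^4/(u^2+q)$ has bounded derivatives with respect to $u^2$ and $\log q$ for $u\le V$. This proves the lower bound in (5). □

**Proof of Proposition 2:** Fix $u_1\in(v,V)$ and $\epsilon\in(0,1)$. Choose a nonrandom $\beta_0$ with average one and dispersion $u_1$, and an orthogonal matrix $Q$ with first column $\beta_0/|\beta_0|$. Put

$$b^2=|\beta_0|^2=N(1+u_1^2),\qquad a=(1-k+k^2)d,\qquad \sigma^2=b^2+a,$$

$$\tau^2=(1-\epsilon)(1-k)^2s^2d/b^2,\qquad g=(dT)^{-1/2}.$$

Draw independently $\delta\sim N(0,\tau^2I_n/n)$ and $\gamma\sim N(0,gI_n)$. Define a normal market by

$$Q^\top R_t=\begin{pmatrix}\sigma H_t\\ \sqrt{kd}\,Z_t\end{pmatrix},\qquad Z_t=\delta+\gamma H_t+e_t,$$

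where $H_t\sim N(sb/\sigma,1)$ and $e_t\sim N(0,I_n)$ are independent.

*Step 1: the market is in the class.* Its mean is $s\beta$ and its covariance matrix is $\beta\beta^\top+\Psi$, where $\beta=QK\beta_*$, $\Psi=QK\Psi_*K^\top Q^\top$, and

$$K=\begin{pmatrix}1&0\\ \sqrt{kd}\,\gamma/\sigma&I_n\end{pmatrix},\qquad \beta_*=\begin{pmatrix}b\\ \sqrt{kd}\,\delta/s\end{pmatrix},$$

$$\Psi_*=\begin{pmatrix}a&-b\sqrt{kd}\,\delta^\top/s\\ -b\sqrt{kd}\,\delta/s&kd\,(I_n-\delta\delta^\top/s^2)\end{pmatrix}.$$

We have $\|K-I_N\|^2=O_p(dg)=o_p(1)$ and $|\delta|^2=\tau^2(1+o_p(1))=o_p(1)$. Thus $|\beta-\beta_0|=o_p(\sqrt N)$, so $\bar\beta\to1$ and $u\to u_1$ in probability.

Up to $o_p(1)$, each eigenvalue of $\Psi/d$ is either $k$ or an eigenvalue of

$$\begin{pmatrix}1-k+k^2&p\\ p&k\end{pmatrix},\qquad p^2=(1-\epsilon)k(1-k)^2 .$$

This symmetric matrix has trace $1+k^2$ and determinant $k^2+\epsilon k(1-k)^2>k^2$. Its eigenvalues therefore lie strictly between $k^2$ and $1$, as does $k$. So the market is in $\mathcal C_k$ with probability tending to one.

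*Step 2: the loss.* Here $SR^2=(sb/\sigma)^2+|\delta|^2$. Let $z$ consist of the last $n$ coordinates of $Q^\top\hat w$. The out-of-sample return on $\hat w$ is a linear combination of the independent variables $H$ and $z^\top(\delta+e)$. By the Cauchy–Schwarz inequality,

$$SR^2-SR(\hat w)^2\ge\min_{r\in\mathbb R}|\delta-rz|^2 . \tag{A.4}$$

Let $h=(H_1,\dots,H_T)^\top$. Given $(h,\delta)$, the $n$ coordinate series of $Z_t$ are independent, with laws $N(\delta_i1_T,\,I_T+ghh^\top)$. The posterior law of $\delta$ is therefore normal with covariance matrix $\omega I_n$, where

$$\frac1\omega=\frac n{\tau^2}+T-\frac{g(1_T^\top h)^2}{1+g|h|^2}=\frac n{\tau^2}+\frac T{1+s^2}\,(1+o_p(1)).$$

The last equality uses $T\to\infty$, $gT\to\infty$ and $b/\sigma\to1$.

Given the data, $z$ is fixed. By (F3), the right side of (A.4) is then stochastically at least $\omega\chi^2_{n-1}$, so it is at least $n\omega(1-o_p(1))$. In the class we have $SR\le s$, and hence $SR-SR(\hat w)\ge(SR^2-SR(\hat w)^2)/(2s)$. By (A.1),

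$$L_k(\hat w)\ge\frac{1-o(1)}{2s}\left(\frac1{\tau^2}+\frac T{(1+s^2)N}\right)^{-1}.$$

Letting $u_1\downarrow v$ and $\epsilon\downarrow0$ gives the lower bound in (6). □

**Proof of Proposition 3:** By (7) and $SR\le s$, the loss of $1/N$ is at most $s-s(1+d/N)^{-1/2}$. For equality, take a unit vector $y\perp1_N$ and set $\beta=1_N+V\sqrt N\,y$ and $\Psi=d(I_N-yy^\top)$. Hence $L_0(w_{1/N})\sim sd/(2N)$, and (8) follows from (5).

Part (b) follows from $\rho\le1$.

For (c), the right side of (8) tends to one exactly when $T/T_0\to0$ and $v^2\rho\to0$ in probability. Both $F/T$ and $T/F$ are $O_p(1)$. So for $v>0$, the second condition is equivalent to $T/d\to0$.

For (a), note that $L_k^*$ is nonincreasing in $T$ and that $L_k^*\le L_k(w_{1/N})\le sd/(2N)$. At $T=N$, Propositions 1 and 2 show that $L_k^*$ has exact order $d/N$. The same is then true of $L_k(w_{1/N})$, which does not depend on $T$, and of $L_k^*$ for $T\le N$. For $T\ge N$, those propositions give the exact order $\min(d/N,N/T)$. Part (a) follows. □

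**Proof of Proposition 4:** The rule is unchanged when all returns are rescaled, so take $\bar\beta=1$. Put $x=d/N$.

*Step 1: conditioning on the $1/N$ return.* The variable $B_t$ is normal with mean $s$ and variance in $[1,1+x]$. We have $R_t=\beta B_t+A\varepsilon_t$, where $A=I_N-\beta1_N^\top/N$ satisfies

$$AA^\top=I_N-\frac{1_N1_N^\top}N+\frac{(\beta-1_N)(\beta-1_N)^\top}N .$$

Thus $\|A\|^2=1+u^2$ and $\operatorname{tr}AA^\top=N-1+u^2$. Projecting $A\varepsilon_t$ on $B_t$ gives

$$R_t=\beta B_t+\pi(B_t-s)+e_t,\qquad \pi=\frac{A\Psi1_N}{N\operatorname{var}(B_t)} .$$

Here $|\pi|\le Cx\sqrt N$, and $e_t\sim N(0,\Omega)$ is independent of $B_t$, with $\Omega\preceq dAA^\top$.

By (F3) and $T\ge3$, for large $N$,

$$P(S<Tx^{3/4})\le(ex^{3/4})^{3/2}=o(x).$$

Condition on $B=(B_1,\dots,B_T)^\top$ with $S\ge Tx^{3/4}$. Let $\Gamma=\Omega/(NS)$ and $q=\operatorname{tr}\Gamma$. Then

$$\|\Gamma\|\le Cx^{1/4},\qquad q\le d(1+V^2/N)/S. \tag{A.5}$$

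*Step 2: concentration.* The vector $z=(\hat\beta-1_N)/\sqrt N$ is conditionally normal with covariance matrix $\Gamma$. Its mean differs from $(\beta-1_N)/\sqrt N$ by $\pi(1-s1_T^\top B/S)/\sqrt N$. This difference has norm at most $Cx^{5/8}$, because $|1_T^\top B|/S\le\sqrt{T/S}$.

Let $o_1,\dots,o_{T-1}$ be an orthonormal basis of $B^\perp$ in $\mathbb R^T$. The residual sum of squares in $\hat q$ equals $\sum_j|\sum_to_{jt}R_t|^2$. The vectors $\sum_to_{jt}R_t$ are independent, with laws $N(-s\pi\,1_T^\top o_j,\,\Omega)$. So $\sqrt{\hat q}$ is the norm of a normal vector whose mean has norm at most $Cx^{5/8}$. Its covariance matrix has trace $q$ and norm at most $\|\Gamma\|$.

By (F1) and the normal tail bound, with conditional probability at least $1-C\exp(-cx^{-1/36})$,

$$|z|=\sqrt{u^2+q}+O(x^{1/9}),\qquad \sqrt{\hat q}=\sqrt q+O(x^{1/9}),\qquad \frac{(\beta-1_N)^\top z}{\sqrt N}=u^2+O(x^{1/9}). \tag{A.6}$$

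The implied constants are nonrandom. Let $\mathcal G$ be the event that $S\ge Tx^{3/4}$ and (A.6) holds. Then $P(\mathcal G^c)=o(x)$.

*Step 3: the tilt.* Work on $\mathcal G$. Put $\ell=u^2/\sqrt{u^2+q}$, with $\ell=0$ if $u=0$, so that $\ell\le V$. The function $(a,b)\mapsto(a-b^2/a)_+$, set to zero at $a=0$, is Lipschitz on $[0,\infty)^2$. Hence $\hat\rho|z|=\ell+O(x^{1/9})$. Since $0\le\hat\rho\le1$,

$$\hat\rho u^2=\ell\hat\rho\sqrt{u^2+q}=\ell\hat\rho|z|+O(x^{1/9})=\ell^2+O(x^{1/9}).$$

Because $1_N^\top z=0$, we have $N|\tilde w|^2=1+\hat\rho^2|z|^2$ and $\tilde w^\top\beta=1+\hat\rho(\beta-1_N)^\top z/\sqrt N$. Both equal $1+\ell^2+O(x^{1/9})$. So $\tilde w^\top\beta>0$ and

$$\frac{N|\tilde w|^2}{(\tilde w^\top\beta)^2}=\frac1{1+\ell^2}+O(x^{1/9}). \tag{A.7}$$

By (2) and $\Psi\preceq dI_N$, on $\mathcal G$,

$$s-SR(\tilde w)\le\frac s2\,\frac{\tilde w^\top\Psi\tilde w}{(\tilde w^\top\beta)^2}\le\frac{sx}2\left(\frac1{1+\ell^2}+O(x^{1/9})\right). \tag{A.8}$$

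Next, $|\sqrt S-\sqrt F|=O_p(\sqrt{Tx})$ and $T/F=O_p(1)$, so $S/F\to1$ in probability. The quantity $\ell^2=u^4/(u^2+q)$ increases in $u$, decreases in $q$, and is Lipschitz in $\log q$. With (A.5), this gives $\ell^2\ge v^2\rho-o_p(1)$.

The right side of (A.8) is at most $Cx$. Off $\mathcal G$, the left side is at most $2s$, which contributes $o(x)$ to its expectation. Bounded convergence now proves (10).

*Step 4: proof of (11).* For $k=0$, (11) follows from (10). Let $k>0$ and $T/d\to\infty$. Then $q=o_p(1)$, so $\ell^2=u^2+o_p(1)$.

Write $\tilde w/(\tilde w^\top\beta)=\beta/|\beta|^2+\zeta$, where $\zeta\perp\beta$. Since $|\beta|^2=N(1+u^2)$, (A.7) gives $N|\zeta|^2=o_p(1)$. Also $SR=s\{1+1/(\beta^\top\Psi^{-1}\beta)\}^{-1/2}$. With $p=\beta^\top\Psi^{-1}\beta/|\beta|^2$, we obtain

$$SR-SR(\tilde w)\le\frac s{2|\beta|^2}\left(\frac{\beta^\top\Psi\beta}{|\beta|^2}-\frac1p\right)+o_p(x).$$

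The eigenvalue bounds imply $\Psi+k^2d^2\Psi^{-1}\preceq(1+k^2)dI_N$. The bracket is therefore at most

$$(1+k^2)d-k^2d^2p-1/p\le(1-k)^2d,$$

which is an inequality of Shisha and Mond (1967). Thus

$$SR-SR(\tilde w)\le\frac{sx}2\left(\frac{(1-k)^2}{1+v^2}+o_p(1)\right). \tag{A.9}$$

Taking expectations as in Step 3 proves (11). By (A.8), bound (A.9) also holds for $k=0$ when $T/d\to\infty$. □

**Proof of Proposition 5:** Condition on the first $N$ observations, so that $\tilde w$ is fixed. By (7), $SR\to s$. Put $\eta=N/M\le1/4$ and $\epsilon=N^{-1/4}$.

For a given $\tilde w$, rule (12) is equivariant under invertible linear transformations of the assets, and it does not depend on the scale of $\tilde w$. We may therefore assume that $\Sigma=I_N$, that $\tilde w$ is the first coordinate vector, and that $\mu=(s_0,\delta^\top)^\top$. Here $s_0=SR(\tilde w)$, and we write $\theta^2=|\delta|^2=SR^2-s_0^2$.

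If $\phi$ is the angle between $\hat w_c$ and $\mu$, the loss is

$$D=SR\,(1-\cos\phi)\le2|\hat w_c-\mu|^2/SR .$$

*Step 1: a crude bound.* Let $\Delta=|\hat\mu-\mu|+\|\hat\Sigma-I_N\|$. By (F1) and (F2), $E[\Delta^4]\le C\eta^2$.

Suppose $\Delta\le1/2$. Then $|\hat\Sigma^{-1}\hat\mu-\mu|\le C\Delta$. Since $(1-\lambda)^2\le2/J$, we also have

$$\big|\hat\Sigma^{1/2}(\hat w_c-\hat\Sigma^{-1}\hat\mu)\big|^2=(1-\lambda)^2(\hat\mu^\top\hat\Sigma^{-1}\hat\mu-\hat s_0^2)\le\frac{2n(1+\hat s_0^2)}{M-N}\le C\eta .$$

So $D\le C(\eta+\Delta^2)$. This also holds when $\Delta>1/2$, because $D\le2s$. Hence, whatever $\tilde w$ is,

$$E[D^2]\le C\eta^2 . \tag{A.10}$$

*Step 2: a likely event.* Regress the last $n$ coordinates on a constant and the first coordinate. Let $\hat\delta$, $\hat\gamma$ and $\hat\Omega$ be the intercept, the slope, and the residual covariance matrix with divisor $M$. Put $\hat\eta=n(1+\hat s_0^2)/M$. Given the sample of the first coordinate,

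$$\hat\delta=\delta+\sqrt{\hat\eta/n}\;\xi,\qquad \xi\sim N(0,I_n),\qquad \hat\gamma\sim N\big(0,I_n/(M\hat\Sigma_{11})\big).$$

Moreover, $M\hat\Omega$ is standard Wishart with $M-2$ degrees of freedom, independent of $(\hat\delta,\hat\gamma)$. The partitioned inverse formula and (F4) give

$$\hat w_c=\begin{pmatrix}w_1\\ \lambda\hat\Omega^{-1}\hat\delta\end{pmatrix},\qquad w_1=\frac{\hat\mu_1}{\hat\Sigma_{11}}-\lambda\hat\gamma^\top\hat\Omega^{-1}\hat\delta,\qquad J=\frac{|\hat\delta|^2}{\hat\eta\,Y},$$

where $(M-N)Y$ is $\chi^2_{M-N}$.

By (F1) and (F2), the following bounds hold on an event $\mathcal E$ of probability at least $1-Ce^{-c\sqrt N}$:

$$|\hat\mu_1-s_0|+|\hat\Sigma_{11}-1|\le\epsilon\sqrt\eta,\qquad |\hat\gamma|+\|\hat\Omega^{-1}-I_n\|\le C\sqrt\eta,$$

$$\big||\xi|^2/n-1\big|\le\epsilon/10,\qquad |Y-1|\le\epsilon/10,\qquad |\delta^\top\xi|\le\epsilon\theta\sqrt n/10 .$$

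*Step 3: the loss on $\mathcal E$.* Suppose that $s_0>0$, that $\theta$ is below a small constant, and that $N$ is large. Put $r=\theta^2/\hat\eta$ and $\Lambda=\theta^2/(1+r)$.

On $\mathcal E$, the ratio $|\hat\delta|^2/\{\hat\eta(1+r)\}$ is within $\epsilon/5$ of one. So $J/(1+r)$ is within $\epsilon/2$ of one, and

$$0\le\lambda\le\frac r{1+r},\qquad 1-\lambda\le\frac{1+3\epsilon}{1+r}.$$

It follows that

$$|\delta-\lambda\hat\delta|^2\le(1+\epsilon)\big\{(1-\lambda)^2\theta^2+\lambda^2\hat\eta\big\}\le(1+C\epsilon)\Lambda .$$

It also follows that $\lambda^2|\hat\delta|^2\le2\theta^2$ and $\hat\eta\lambda^2|\hat\delta|^2\le2\theta^2\Lambda$.

The first of these two bounds gives $|w_1-s_0|\le C(\epsilon+\theta)\sqrt\eta$. Hence $w_1>0$ and $\|(s_0/w_1)\hat\Omega^{-1}-I_n\|\le C\sqrt\eta$. The second, with $\eta\le2\hat\eta$, then gives

$$\Big|\mu-\frac{s_0}{w_1}\hat w_c\Big|\le|\delta-\lambda\hat\delta|+C\sqrt\eta\,\lambda|\hat\delta|\le(1+C\epsilon+C\theta)\sqrt\Lambda .$$

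The left side is at least $SR\sin\phi$. The right side is at most $C\theta<SR$, so $\phi$ is acute and $\cos\phi\ge1-C\theta^2$.

Now use $D=SR\sin^2\phi/(1+\cos\phi)$ and $\hat\eta\le(1+C\epsilon)(1+s^2)\eta$. On $\mathcal E^c$, use (A.10) and the Cauchy–Schwarz inequality. The result is

$$E[D\mid\tilde w]\le\frac{1+C\epsilon+C\theta}{2SR}\,\Phi(\theta^2)+C\eta e^{-c\sqrt N},\qquad \Phi(t)=\left(\frac1t+\frac1{(1+s^2)\eta}\right)^{-1}, \tag{A.11}$$

with $\Phi(0)=0$.

*Step 4: averaging over $\tilde w$.* Let $t_*=s^2(1-k)^2d/\{N(1+v^2)\}$. Apply the proof of Proposition 4 to the first $N$ observations, noting that $N/d\to\infty$.

On $\mathcal G$ we have $s_0>0$ and $\theta^2\le2s(SR-s_0)$. By (A.8) and (A.9), the ratio $\theta^2/t_*$ is bounded on $\mathcal G$ and is at most $1+o_p(1)$. Also $\Phi(\theta^2)\le\max(1,\theta^2/t_*)\,\Phi(t_*)$. Using (A.11) on $\mathcal G$ and (A.10) on its complement, we get

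$$E[D]\le\frac{1+o(1)}{2s}\,\Phi(t_*)+C\eta e^{-c\sqrt N}+\eta\,o(d/N).$$

The quantity $\Phi(t_*)$ has exact order $\min(d/N,\eta)$, so the last two terms are negligible. Finally, $1/\eta=T/N-1$, and the constant $1$ is negligible relative to $1/t_*$. This proves (13). □
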